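# The Achilles' Heel of Term-Resolution Is a Single Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** Term-resolution certifies true quantified Boolean formulas, starting from models of their CNF matrix. Janota showed that if every model has at least $k$ universal literals, then every proof has at least $2^k$ leaves. This note derives the theorem from one observation: a proof with fewer leaves would also prove a false formula consisting of a single clause. No lemma about paths in proofs is needed. The same argument gives the bound for every sound calculus that consults the matrix only to check models. We also prove the two accompanying results, that refuting the negation of a formula p-simulates term-resolution and is exponentially separated from it.

## 1 Introduction

Proof complexity, in the framework of Cook and Reckhow [1], asks how large the certificates of a given kind must be. For quantified Boolean formulas (QBFs) with a matrix in conjunctive normal form, search-based solvers produce two kinds of certificates. *Q-resolution* [6] certifies false formulas and starts from the given clauses. *Term-resolution* [3] certifies true formulas and starts from models of those clauses, which the prover has to supply.

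Janota, Grigore, and Marques-Silva [5, Proposition 1] found a family of formulas for which exponentially many models must be supplied. Janota [4, Theorem 1] turned this into a general theorem: if all models of the matrix have at least $k$ universal literals, then all term-resolution proofs have at least $2^k$ leaves. These are the closest earlier works, and theirs is the simplest argument known to us. It defines when a term agrees with an assignment, constructs for each assignment a root-to-leaf path of agreeing terms, and then counts the assignments served by one leaf.

This note proves the general theorem by keeping the proof fixed and changing the formula. If there are fewer than $2^k$ leaves, some non-tautological clause of universal literals meets them all. The same proof then proves that clause, which is false. The path construction is thus replaced by the soundness of the calculus, a fact already recalled in the statement of the theorem in [4]. We also check the one case of soundness that we use, so the lower bound rests on no cited result.

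The earlier proof is already short, and the saving is confined to its structural part. Our union bound is the averaging step of [4], in the probabilistic form familiar from Erdős [2]. Making a certificate fit a wrong input is a standard lower-bound device, though we have not seen it applied to this theorem.

The paper [4] also proposes to prove a formula by refuting its negation. It sketches proofs that this p-simulates term-resolution and is exponentially separated from it. Section 4 gives complete proofs of both results, using the constructions of [4].

## 2 Preliminaries

A *literal* is a variable $x$ or its negation $\bar x$. For a set of literals $T$, put $\overline T=\{\bar l\mid l\in T\}$. A *clause* is a set of literals read as a disjunction. A *term* is a set of literals without a complementary pair, read as a conjunction. Two sets *meet* if they share a literal. A term is a *model* of a set of clauses $\phi$ if it meets every clause of $\phi$.

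A *QCNF* is a closed formula $\mathcal P.\,\phi$. Its *prefix* $\mathcal P$ is a sequence of quantified variables, and its *matrix* $\phi$ is a set of clauses read as a conjunction. All terms and clauses are over the variables of $\mathcal P$. A literal inherits its quantifier and its position from its variable.

### 2.1 Q-resolution

A universal literal of a clause is *blocked* if the clause contains a later existential literal. *$\forall$-reduction* deletes the universal literals that are not blocked.

A *Q-resolution* step takes $\forall$-reduced clauses $C_1\cup\{x\}$ and $C_2\cup\{\bar x\}$ and yields the $\forall$-reduction of $C_1\cup C_2$. Here $x$ is existential, and $C_1\cup C_2$ contains neither $x$, nor $\bar x$, nor a complementary pair. A *refutation* derives the empty clause $\bot$ from the $\forall$-reduced clauses of the matrix.

### 2.2 Term-Resolution

A *term-resolution proof* of $\mathcal P.\,\phi$ is a sequence of terms that ends with the empty term. Each term is obtained by one of three rules.

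- *Model generation* introduces a model of $\phi$. Such a term is a *leaf*.
- *$\exists$-reduction* takes an earlier term and deletes the existential literals that precede none of its universal literals.
- *Resolution* derives the term $T_1\cup T_2$ from earlier terms $T_1\cup\{x\}$ and $T_2\cup\{\bar x\}$. Here $x$ is a universal variable that does not occur in $T_1\cup T_2$.

Terms may be reused any number of times. The rule of [4] that resolves and then reduces amounts to two of these steps, which does not affect the leaves. The calculus is sound and complete: a QCNF has a proof if and only if it is true [3, Theorem 5].

### 2.3 Proof Complexity

One proof system *p-simulates* another if proofs in the second can be translated in polynomial time into proofs of the same formulas in the first. As in [4], the *size* of a proof is the number of resolution steps plus the number of literals deleted by reductions.

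## 3 The Achilles' Heel

Only model generation mentions the matrix. A proof therefore remains a proof when the matrix is exchanged for any other of which its leaves are models.

**Theorem 1 (Janota [4]).** *If every model of $\phi$ has at least $k$ universal literals, then every term-resolution proof of $\mathcal P.\,\phi$ has at least $2^k$ leaves.*

*Proof.* Suppose that a proof $\pi$ has fewer than $2^k$ leaves. Form a clause $D$ by choosing, for each universal variable $x$, one of $x,\bar x$ independently and uniformly at random. Each leaf misses $D$ with probability at most $2^{-k}$, so some choice of $D$ meets every leaf. Then $\pi$ is also a proof of $\mathcal P.\,D$. This is impossible, since $\mathcal P.\,D$ is false: all literals of $D$ are universal and can be set to $0$ together. ∎

The last step uses soundness only for $\mathcal P.\,D$, where it can be checked directly:

> Every term derived from terms meeting $D$ also meets $D$, and so is nonempty. Indeed, reduction keeps all universal literals. In a resolution on $x$, one of $x,\bar x$ lies outside $D$, and the premise containing that literal passes its literal of $D$ on to the resolvent.

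This check is the contrapositive of [4, Lemma 1]. It need not be repeated for a calculus already known to be sound, because the proof of Theorem 1 never looks at an inference.

To make this precise, call a calculus *model-based* if a proof of $\mathcal P.\,\phi$ consists of a list of models of $\phi$ and a certificate whose validity depends only on $\mathcal P$ and that list. The certificate need not consist of terms or have any paths to follow.

**Corollary 1.** *Consider a model-based calculus that proves no false QCNF. If every model of $\phi$ has at least $k$ universal literals, then every proof of $\mathcal P.\,\phi$ in this calculus lists at least $2^k$ models.*

*Proof.* In the proof of Theorem 1, read "listed model" for "leaf". ∎

*Remark.* Apart from soundness, we used only the union bound behind the classical fact that an unsatisfiable set of non-tautological clauses, each with at least $k$ literals, has at least $2^k$ members. Any proof of Theorem 1 also establishes this fact. Given such a set $\{C_1,\dots,C_s\}$ over variables $X$, consider

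$$\forall X\,\exists z_1\dots z_s.\ (z_1\lor\dots\lor z_s)\land\bigwedge_{j=1}^{s}\ \bigwedge_{l\in C_j}(\bar z_j\lor\bar l).$$

Every model contains some $z_j$, and hence contains $\overline{C_j}$. The model $\overline{C_j}\cup\{z_j\}\cup\{\bar z_i\mid i\ne j\}$ reduces to $\overline{C_j}$. Negating the lines of a propositional resolution refutation of $\{C_1,\dots,C_s\}$ now gives a term-resolution proof with at most $s$ leaves. Theorem 1 yields $s\ge 2^k$.

## 4 The Remedy: Negation

We recall the encoding of the negation used in [4], which follows Plaisted and Greenbaum [7]. Only true formulas concern us, so we assume that the matrix has no empty clause.

**Definition 1.** Let $\Phi=\mathcal P.\,\phi$. The prefix of $\mathrm{Neg}(\Phi)$ is obtained from $\mathcal P$ by exchanging $\forall$ and $\exists$ and inserting, for each $C\in\phi$, a new existential variable $n_C$ directly after the last variable of $C$. Its matrix consists of the *long clause* $L=\bigvee_{C\in\phi}\bar n_C$ and the clauses $\bar l\lor n_C$ for $l\in C\in\phi$. A *negation-refutation* of $\Phi$ is a Q-resolution refutation of $\mathrm{Neg}(\Phi)$.

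The clauses of $\mathrm{Neg}(\Phi)$ are $\forall$-reduced, and so are all clauses derived from them.

### 4.1 Negation-Refutation P-simulates Term-Resolution

The translation of [4] negates each line of the proof. A model may have superfluous literals, so we ask only for a subclause of the negated line.

**Theorem 2 (Janota [4]).** *Negation-refutation p-simulates term-resolution.*

*Proof.* Let $\pi$ be a term-resolution proof of $\Phi=\mathcal P.\,\phi$. For each term $T$ of $\pi$ in turn, we derive from $\mathrm{Neg}(\Phi)$ a clause $K_T\subseteq\overline T$. For the empty term this clause is $\bot$.

If $T$ is a leaf, choose $l_C\in C\cap T$ for each $C\in\phi$. Starting from $L$, resolve successively with the clauses $\bar l_C\lor n_C$. All resolvents lie in $L\cup\overline T$, which has no complementary pair, and the final clause lies in $\overline T$.

If $T$ is the $\exists$-reduction of $T'$, take $K_T=K_{T'}$. Since the quantifiers are exchanged, $\overline T$ is the $\forall$-reduction of $\overline{T'}$. Each universal literal of $K_{T'}$ is blocked in $K_{T'}$, and hence in $\overline{T'}$. Thus $K_{T'}\subseteq\overline T$.

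If $T$ is a resolvent on $x$, consider the clauses derived for its two premises. If one of them does not mention $x$, it lies in $\overline T$ and serves as $K_T$. Otherwise resolve them on $x$, which is existential in $\mathrm{Neg}(\Phi)$. Their remaining literals lie in $\overline T$, so the step is legal and gives $K_T\subseteq\overline T$.

Each term costs at most $|\phi|+1$ Q-resolution steps, and each step is computable in polynomial time. ∎

### 4.2 Separation Between Term-Resolution and Negation-Refutation

For a QCNF $\Psi$, let $\Psi^N$ be the conjunction of $N$ copies of $\Psi$ on disjoint variables, with the prefixes written one after another. The separation in [4] removes such copies one at a time. That argument does not depend on what is being copied.

**Proposition 1.** *Let $\Psi$ be a true QCNF with a negation-refutation of size $r$, and suppose that every model of its matrix has a universal literal. Then $\Psi^N$ is true, all its term-resolution proofs have at least $2^N$ leaves, and it has a negation-refutation of size at most $rN$.*

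*Proof.* The copies are true and share no variables, so $\Psi^N$ is true. A model of its matrix has a universal literal from each copy, so Theorem 1 gives the lower bound.

Let $L_i$ be the part of the long clause of $\mathrm{Neg}(\Psi^N)$ that belongs to the first $i$ copies. Thus $L_N$ is an input clause and $L_0=\bot$. Given $L_i$, run the refutation of $\mathrm{Neg}(\Psi)$ on copy $i$, using $L_i$ in place of that copy's long clause. The extra literals, those of $L_{i-1}$, are existential and precede all variables of copy $i$. They therefore block no literal and create no complementary pair. Every step remains valid, and each clause $K$ becomes either $K$ or $K\cup L_{i-1}$. We obtain $\bot$ or $L_{i-1}$ at cost $r$, and so reach $\bot$ within $N$ rounds. ∎

*Example 1.* Let $\Psi=\forall x\exists y.\,(\bar x\lor y)\land(x\lor\bar y)$, so that $\Psi^N$ is the family studied in [4,5]. The models of its matrix are $\{x,y\}$ and $\{\bar x,\bar y\}$. They reduce to $x$ and $\bar x$, which resolve to the empty term.

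The translation of Theorem 2 spends two resolutions and one reduced literal on each leaf, and one final resolution. This gives $r=7$. Hence $\Psi^N$ needs $2^N$ leaves in term-resolution and has a negation-refutation of size at most $7N$. These are the bounds of [4, Propositions 1 and 2].

## 5 Summary, Conclusions, and Future Work

If all models of a matrix have at least $k$ universal literals, then fewer than $2^k$ of them cannot distinguish it from a single false clause. This proves the lower bound for term-resolution and locates its cause in model generation.

By Corollary 1, a sound calculus can escape the bound only by making further use of the matrix. Negation-refutation does so, as do the generalized axioms of Lonsing, Egly, and Seidl [8]. It would be interesting to know whether exchanging the matrix gives lower bounds for restricted forms of those axioms. We have not addressed the separate discussion of circuit definitions and QU-resolution in [4, Section 4.3].

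## References

1. Cook, S.A., Reckhow, R.A.: The relative efficiency of propositional proof systems. J. Symb. Log. 44(1), 36–50 (1979)
2. Erdős, P.: On a combinatorial problem. Nordisk Mat. Tidskr. 11, 5–10 (1963)
3. Giunchiglia, E., Narizzano, M., Tacchella, A.: Clause/term resolution and learning in the evaluation of quantified Boolean formulas. J. Artif. Intell. Res. 26, 371–416 (2006)
4. Janota, M.: An Achilles' heel of term-resolution. arXiv:1704.01071 (2017). Conference version with J. Marques-Silva in EPIA (2017); numbering here follows the arXiv version
5. Janota, M., Grigore, R., Marques-Silva, J.: On QBF proofs and preprocessing. In: LPAR (2013). arXiv:1310.2491
6. Kleine Büning, H., Karpinski, M., Flögel, A.: Resolution for quantified Boolean formulas. Inf. Comput. 117(1), 12–18 (1995)
7. Plaisted, D.A., Greenbaum, S.: A structure-preserving clause form translation. J. Symb. Comput. 2(3), 293–304 (1986)
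8. Lonsing, F., Egly, U., Seidl, M.: Q-resolution with generalized axioms. In: SAT (2016). arXiv:1604.05994
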